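\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Graver}{{\mathcal G}}
\newcommand{\T}{^\intercal}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Lower bounds for greedy Graver steps in $N$-fold $4$-block decomposable integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemmecke, K\"oppe and Weismantel asked whether, for an $N$-fold $4$-block matrix with fixed blocks and a separable convex objective given by an oracle, the most improving multiple of a Graver basis element can be found in polynomial time. We show that this can take exponentially many oracle calls, although the integer program itself is solvable in polynomial time. For linear objectives the problem is W[1]-hard. Under the Exponential Time Hypothesis, the degree of its running time cannot be subexponential in the block size, even for $0,\pm1$ blocks with two linking rows and two linking columns. We complement these bounds by showing that, for fixed blocks, the Graver basis is the set of path labels of a layered graph of polynomial size. For fixed blocks this gives a best step in polynomial time if the objective is linear. For integer-valued separable convex objectives with an evaluation oracle, it gives a $(1-\varepsilon)$-approximate step with $\varepsilon^{-1/2}$ times polynomially many operations. No exponent smaller than $1/2$ works for all blocks.
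\end{abstract}

\section{Introduction}

For $v',v\in\Z^n$ write $v'\sqsubseteq v$ if each component of $v'$ lies between $0$ and the corresponding component of $v$. The \emph{Graver basis} $\Graver(H)$ of an integer matrix $H$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker(H)$ \cite{Graver}. Consider the problem
\[
\min\{f(z): Hz=b,\ l\le z\le u,\ z\in\Z^n\}
\]
with $l,u\in\Z^n$ and a separable convex function $f$, and let $z_0$ be feasible. A \emph{Graver step} at $z_0$ is the zero vector or a vector $\alpha v$ with $\alpha\in\Z_+$, $v\in\Graver(H)$ and $l\le z_0+\alpha v\le u$. Its \emph{gain} is $f(z_0)-f(z_0+\alpha v)$. We call a Graver step \emph{greedy} if its gain is maximal, and \emph{$\varepsilon$-greedy} if its gain is at least $1-\varepsilon$ times the maximum. For integer-valued $f$, polynomially many greedy steps lead to an optimal solution \cite{HOW}.

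We study the cost of a single greedy step for the \emph{$N$-fold $4$-block matrices}
\[
H_N:=\begin{pmatrix}
C&D&\cdots&D\\
B&A&&\\
\vdots&&\ddots&\\
B&&&A
\end{pmatrix}
\]
with $N$ diagonal blocks, where $A\in\Z^{d_A\times n_A}$, $B\in\Z^{d_A\times n_B}$, $C\in\Z^{d_C\times n_B}$ and $D\in\Z^{d_C\times n_A}$. We write vectors as $(x,y_1,\dots,y_N)$ and call the $y_i\in\Z^{n_A}$ \emph{bricks}.

Hemmecke, K\"oppe and Weismantel \cite{HKW10} introduced these matrices. For fixed blocks they bounded the Graver basis elements by a polynomial in $N$ and minimized linear objectives in polynomial time. After their Theorem 1 they ask whether a greedy step can be constructed in polynomial time for a separable convex $f$ given by an oracle. This was known for $N$-fold matrices ($B$ and $C$ absent), whose Graver bases have polynomial size \cite{DHOW,HOW}. For two-stage stochastic matrices ($C$ and $D$ absent) it was known for a restricted class of functions that includes convex polynomials \cite{HOW}.

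The integer program is by now well understood. Separable convex objectives were treated in \cite{HKW14}, and norm bounds and running times were improved in \cite{CKXS,LL,OPW}. Building on work of Ligthart \cite{Lig}, Jansen, Ohnesorge and Wambsganz \cite{JOW} and Kouteck\'y, Lassota and Ligthart \cite{KLL} recently proved that it is fixed-parameter tractable in the dimensions and the largest entry of the blocks, even if $f$ is given by a comparison oracle.

These results do not decide the question about greedy steps. In the later literature a ``Graver-best'' step is any feasible step that is \emph{at least as good} as a greedy one \cite{EHKKLO,HKW14,HOR}, so the step to an optimal solution qualifies. The question in \cite{HKW10} asks for a multiple of a Graver basis element, and is thus about optimizing over the Graver basis itself. For unstructured matrices it is NP-hard to find best circuit steps \cite{BBFK,DKS} and to recognize that a vector is not in the Graver basis \cite{Onn}. We know of no earlier lower bound for greedy steps with fixed blocks, and of no earlier polynomial-time algorithm for general fixed blocks, even for linear $f$.

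{\bf Example.} Let $t\ge2$ and
\begin{equation}\label{eq:bundle}
A=(1\ \cdots\ 1)\in\Z^{1\times t},\qquad B=(-1),\qquad C=0,\qquad D=0.
\end{equation}
The kernel of $H_N$ consists of the circulations in a directed cycle with $N+1$ arcs, $N$ of which have been replaced by $t$ parallel arcs each. The nonnegative elements of $\Graver(H_N)$ are the $t^N$ directed cycles: they have $x=1$ and a unit vector in every brick. \eoproof

Our main result answers the question in the negative. Already in this example, the number of oracle calls needed is proportional to the number of directed cycles. Oracles are queried at integer points between the bounds.

\begin{theorem}\label{thm:oracle}
Fix $t\ge2$ and the blocks \eqref{eq:bundle}. Let $b=0$, $l=z_0=0$ and $u=(t^N,\dots,t^N)$. There is a family of separable convex functions, whose values at the integer points of $[l,u]$ are integers with $O(N)$ bits, for which the following hold.
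\begin{itemize}
\item[(a)] Every randomized algorithm that finds a greedy step with probability at least $2/3$ makes at least $\frac23t^N-1$ calls to an evaluation oracle for $f$ in the worst case.
\item[(b)] The same bound holds for $\varepsilon$-greedy steps with $\varepsilon=(2t^2)^{-N}$.
\end{itemize}
\end{theorem}

Two evaluations simulate a comparison, so half of this bound applies to the comparison oracle of \cite{HKW10}. In contrast, polynomially many comparisons suffice to solve these instances to optimality \cite{KLL}. Since $C$ and $D$ vanish, the theorem also shows that the two-stage result of \cite{HOW} on greedy steps cannot be extended to all separable convex functions given by an oracle.

In Theorem \ref{thm:oracle} the difficulty is to find the step length. Our second lower bound concerns the direction, and holds for explicitly given linear objectives. Let $L$ denote the encoding length of the input, and let ETH stand for the Exponential Time Hypothesis.

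\begin{theorem}\label{thm:linear}
For every $q\ge1$ there are blocks with $n_B=d_C=2$, $d_A=5$, $n_A=14$ and largest absolute entry $\Delta=6q+1$, such that computing a greedy step for a linear objective over this family of blocks is W[1]-hard with parameter $\Delta$. If ETH holds, then for no function $\varphi$ can a greedy step for a linear objective be computed
\begin{itemize}
\item[(a)] in time $\varphi(\Delta)\,L^{o(\Delta/\log\Delta)}$ for these blocks, or
\item[(b)] in time $\varphi(k)\,L^{2^{o(k)}}$ for all blocks with entries in $\{0,\pm1\}$, $n_B=d_C=2$ and $d_A,n_A\le k$.
\end{itemize}
\end{theorem}

Thus, unless FPT${}={}$W[1], the results of \cite{JOW,KLL} have no counterpart for greedy steps. This is not caused by long Graver basis elements, since for $d_C=2$ their entries are $O(N^2)$ \cite{CKXS}.

One might expect the linear problem to be NP-hard for some fixed blocks. The next theorem implies that it is polynomial-time solvable for all of them. A \emph{diagram} is a directed graph consisting of a source and layers $V_0,\dots,V_N$. Arcs from the source to $V_0$ have labels in $\Z^{n_B}$, arcs from $V_{i-1}$ to $V_i$ have labels in $\Z^{n_A}$, and there are no other arcs. Parallel arcs are allowed. The diagram \emph{represents} the set of label sequences $(x,y_1,\dots,y_N)$ of the paths from the source to $V_N$.

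\begin{theorem}\label{thm:diagram}
\begin{itemize}
\item[(a)] For all fixed blocks $A,B,C,D$, a diagram that represents exactly $\Graver(H_N)$ can be constructed in time polynomial in $N$.
\item[(b)] For the blocks of Theorem \ref{thm:linear} with even $q$, and for infinitely many $N$, every diagram that represents $\Graver(H_N)$ has at least $(N/(20q^2))^{q/4}$ nodes.
\end{itemize}
\end{theorem}

The norm bound of \cite{HKW10} immediately gives a small diagram for a \emph{superset} of the Graver basis. The content of part (a) is that minimality can also be certified one brick at a time. Part (b) shows, with no complexity assumption, that the degree of the polynomial is not bounded in terms of the block dimensions. We do not determine the exact growth of this degree.

In the next section we apply Theorem \ref{thm:diagram} to obtain the algorithms that complement our lower bounds. The three theorems are proved in Section \ref{sec:proofs}.

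\section{Applications}

In this section the blocks are fixed and $n=n_B+Nn_A$. Let $\Gamma$ be an integer bound, polynomial in $N$, on the $1$-norms of the elements of $\Graver(H_N)$; it exists by \cite[Theorem 2]{HKW10}. For $1\le j\le n$ and an integer $\gamma$ with $0<|\gamma|\le\Gamma$, let $\alpha_{j,\gamma}$ be the largest integer $\alpha$ with $l\le z_0+\alpha\gamma e_j\le u$.

\subsection{Optimizing over the Graver basis}

\begin{theorem}\label{thm:exact}
For fixed blocks, the following can be computed in polynomial time:
\begin{itemize}
\item[(a)] for a given $\alpha\ge1$ and a separable $f$ with an evaluation oracle, a Graver step $\alpha v$ of maximal gain among those with this $\alpha$, if there is one;
\item[(b)] a greedy step for a given linear objective;
\item[(c)] a linear extended formulation of the convex hull of $\Graver(H_N)$.
\end{itemize}
\end{theorem}

\boproof
Take the diagram of Theorem \ref{thm:diagram}(a). For (a), delete each arc whose label, multiplied by $\alpha$ and added to the corresponding part of $z_0$, violates the bounds. Give each remaining arc the resulting change of $f$ as its length, and find a shortest path to $V_N$. For (b), the best length for an improving direction $v$ is the largest feasible one. This is one of the $2n\Gamma$ numbers $\alpha_{j,\gamma}$, and we apply (a) to each of them that is positive. For (c), the convex hull is a linear image of the polytope of unit flows from the source to $V_N$.
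\eoproof

\subsection{Approximate greedy steps}

\begin{theorem}\label{thm:approx}
Let $f$ be separable convex and given by an evaluation oracle. Assume that its values at the integer points of $[l,u]$ are integers of absolute value at most a given number $\hat f$. For fixed blocks and $0<\varepsilon<1$, an $\varepsilon$-greedy step can be found with
\[
\varepsilon^{-1/2}\cdot{\rm poly}(N,\langle l,u,\hat f\rangle)
\]
arithmetic operations and oracle calls, where $\langle\cdot\rangle$ denotes binary encoding length. For every $\rho<1/2$ there are fixed blocks for which this fails with $\varepsilon^{-\rho}$ in place of $\varepsilon^{-1/2}$.
\end{theorem}

\boproof
The last claim follows from Theorem \ref{thm:oracle}(b) if we choose $t$ with $(2t^2)^\rho<t$.

For the algorithm, we apply Theorem \ref{thm:exact}(a) to a list of candidate lengths and return the best step found, or zero if none improves. Put $\kappa=\lceil\sqrt{n/\varepsilon}\,\rceil$. For integers $0\le\alpha<\alpha_{j,\gamma}$ let
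\[
\partial_{j,\gamma}(\alpha)=f(z_0+(\alpha+1)\gamma e_j)-f(z_0+\alpha\gamma e_j),
\]
which is nondecreasing in $\alpha$. The list contains all $\alpha_{j,\gamma}$. For all powers of two $1\le a\le\|u-l\|_\infty$ and $1\le g\le2\hat f$, it also contains
\begin{itemize}
\item the numbers $\lceil a+ka/\kappa\rceil$ for $k=0,\dots,\kappa$;
\item for each $(j,\gamma)$ with $a<\alpha_{j,\gamma}$ and each $k=1,\dots,2\kappa$, the least $\alpha$ at which $\partial_{j,\gamma}$ reaches the threshold $\partial_{j,\gamma}(a)+kg/(\kappa a)$, if there is one.
\end{itemize}
Binary search produces the list within the claimed bound.

Let $\alpha^*v$ be a greedy step with gain $G\ge1$, and suppose that $\alpha^*$ is not listed. Then $(\alpha^*+1)v$ is feasible. Take $a\le\alpha^*<2a$ and $g\le G<2g$, and let $\bar\alpha$ be the largest candidate below $\alpha^*$. We have $\bar\alpha\ge a$ and $\alpha^*-\bar\alpha\le a/\kappa$.

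Put $\partial=\sum_{j:v_j\ne0}\partial_{j,v_j}$. Convexity and the optimality of $\alpha^*$ give
\[
-G/a\le\partial(a)\le\partial(\bar\alpha)\le0\le\partial(\alpha^*).
\]
So each summand $\partial_{j,v_j}$ increases by less than $2g/a$ between $a$ and $\bar\alpha$, and is still below its last threshold at $\bar\alpha$. It reaches no new threshold in $(\bar\alpha,\alpha^*]$, since this interval contains no candidate. Hence it increases by at most $g/(\kappa a)$ between $\bar\alpha$ and $\alpha^*$. It follows that $\partial(\bar\alpha)\ge-ng/(\kappa a)$, and the gain of $\bar\alpha v$ is at least $G-ng/\kappa^2\ge(1-\varepsilon)G$.
\eoproof

\section{Proof of main results}\label{sec:proofs}

We begin with Theorem \ref{thm:oracle}. For a given step length, each brick contributes the minimum of $t$ convex functions. The first lemma shows that $N$ such minima can add up to a concave parabola on $t^N$ points. Telescoping sums of interpolants of the square are familiar from Yarotsky's approximation by neural networks \cite{Yarotsky}. Here the weights are chosen so that each term is a minimum of few convex functions.

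\begin{lemma}\label{lem:parabola}
For $1\le i\le N$ and $0\le c<t$ there are convex functions $h_{i,c}:\R\to\R$, integral on $\Z$, with $h_{i,c}(0)\le t^{2i}$ and
\[
\sum_{i=1}^N2^{i-1}\min_ch_{i,c}(\alpha)=(2t)^N\alpha-\alpha^2\qquad\text{for }\alpha=0,1,\dots,t^N.
\]
On $[0,t^N]$ their absolute values are $O(t^{2N})$.
\end{lemma}

\boproof
For $i\ge0$ let $\phi_i$ be the piecewise linear interpolant of $\alpha^2$ at the multiples of $t^i$. Fix $i\ge1$ and put $s=t^{i-1}$ and $P=t^i$. Let $\delta(\alpha)\in[0,P]$ be the distance from $\alpha$ to $2P\Z$, and define
\[
h_{i,c}(\alpha)=\phi_i(\alpha)+\bigl(P-(2c+1)s\bigr)\delta(\alpha)+c(c+1)s^2 .
\]
This function is affine between consecutive multiples of $P$. At such a multiple, the slope of $\phi_i$ increases by $2P$, and the slope of the second term changes by at most $2|P-(2c+1)s|<2P$. So $h_{i,c}$ is convex. Integrality and the bounds on the values follow from the formula.

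For $\xi\in[0,P]$ we have $\phi_i(\xi)=P\xi$ and $\phi_{i-1}(\xi)=\max_c\bigl((2c+1)s\xi-c(c+1)s^2\bigr)$. Therefore
\[
\min_ch_{i,c}(\alpha)=\phi_i(\alpha)+(\phi_i-\phi_{i-1})(\delta(\alpha)).
\]
Both $\phi_i(\alpha)-\alpha^2$ and $\phi_{i-1}(\alpha)-\alpha^2$ are even and have period $P$, so their difference takes the same value at $\delta(\alpha)$ as at $\alpha$. Hence $\min_ch_{i,c}=2\phi_i-\phi_{i-1}$. The sum in the lemma telescopes to $2^N\phi_N-\phi_0$, which has the stated values.
\eoproof

{\bf Proof of Theorem \ref{thm:oracle}.}
For each $\alpha^*\in\{1,\dots,t^N\}$ we define $f(z)=f_0(x)+\sum_{i,c}f_{i,c}(y_{i,c})$. On the integers $0\le\alpha\le t^N$ let
\[
f_0(\alpha)=\alpha^2-(2t)^N\alpha-\chi(\alpha),\qquad
f_{i,c}(\alpha)=\begin{cases}2^{i-1}t^{2i}&\text{if }\alpha=0,\\2^{i-1}h_{i,c}(\alpha)&\text{if }\alpha\ge1,\end{cases}
\]
where $\chi$ is the indicator function of $\{\alpha^*\}$. The second differences of $f_0$ are at least $1$. The sequence $f_{i,c}$ is obtained from a convex sequence by raising its first term. So all these sequences are convex, and we extend them to piecewise linear convex functions on $\R$. The values of $f$ at the integer points of $[l,u]$ have $O(N)$ bits.

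Since $z_0=l$, only nonnegative directions are feasible. Put $G=\sum_{i=1}^N2^{i-1}t^{2i}$. The step of length $\alpha\ge1$ along the cycle that uses arc $c_i$ in brick $i$ has gain
\[
G-f_0(\alpha)-\sum_{i=1}^N2^{i-1}h_{i,c_i}(\alpha).
\]
By Lemma \ref{lem:parabola}, the maximum over $c_1,\dots,c_N$ is $G+\chi(\alpha)$. So every greedy step has $x=\alpha^*$. Moreover,
\[
G=\frac{t^2}{2t^2-1}\bigl((2t^2)^N-1\bigr)<(2t^2)^N-1 .
\]
For $\varepsilon=(2t^2)^{-N}$ this gives $(1-\varepsilon)(G+1)>G$, so every $\varepsilon$-greedy step has $x=\alpha^*$ as well.

Consider a deterministic algorithm that makes at most $Q$ calls, and run it with $\chi$ replaced by $0$. Its run on the true $f$ is the same unless $\alpha^*$ is the $x$-component of one of the queried points. So it succeeds for at most $Q+1$ values of $\alpha^*$. By averaging over the random choices, a randomized algorithm succeeds with probability at most $(Q+1)/t^N$ for some $\alpha^*$. Both claims follow.
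\eoproof

We turn to Theorem \ref{thm:linear}. Let $K=3q$ and $\Delta=2K+1$. We construct blocks for which the minimality of a vector expresses $K$ separate inequalities. The two linking variables are $r$ and $X$. Each brick has the $14$ variables $g_0,\dots,g_5$, $h,\bar h$, $w,\bar w$, $c,s_1,s_2,s_3$. The rows of $(B\ A)$ are given by
\begin{gather*}
g_0+\dots+g_5=X,\qquad h+\bar h=r,\qquad (K+1)w+\bar w=r,\\
\Delta c+s_1-s_2=r,\qquad s_2+s_3=\Delta r .
\end{gather*}
We call the partial sums $p_k=g_0+\dots+g_{k-1}$, for $k=1,\dots,5$, the \emph{marks} of the brick. With superscripts indicating bricks, the two linking rows are
\[
\sum_{i=1}^Nh^i=X,\qquad\sum_{i=1}^N\bigl(p_1^i+\dots+p_5^i+w^i-c^i\bigr)=0 .
\]

Let integers $1\le n\le N$ and $0\le\theta_1\le\dots\le\theta_K<N$ be given. Fix $\ell_1,\dots,\ell_N\in\{1,\dots,K+1\}$ such that, for each $j\le K$, exactly $\theta_j+1$ of them are at most $j$. For integer marks $0\le p_1^i\le\dots\le p_5^i\le\Delta n$ with total sum $\sum_{i,k}p^i_k=N$, define a vector $v(p)$ as follows. Let $r=\Delta$ and $X=\Delta n$. Together with the marks, this determines the $g^i_k$. Let $(h^i,\bar h^i)$ be $(\Delta,0)$ for $i\le n$ and $(0,\Delta)$ for $i>n$. Finally, let
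\[
(w^i,\bar w^i)=(1,K),\qquad(c^i,s_1^i,s_2^i,s_3^i)=(2,\ \ell_i-1,\ \Delta+\ell_i-1,\ \Delta^2-\Delta-\ell_i+1).
\]
Substitution shows that $v(p)$ is a nonnegative vector in $\ker(H_N)$.

\begin{lemma}\label{lem:criterion}
The vector $v(p)$ belongs to $\Graver(H_N)$ if and only if
\[
T_j(p):=\sum_{i=1}^N\sum_{k=1}^5\min\{jn,p_k^i\}\le\theta_j\qquad\text{for }j=1,\dots,K .
\]
\end{lemma}

\boproof
Consider an integer kernel vector $v'$ with $0\le v'\le v(p)$. In this proof, variable names refer to $v'$, while $p$ denotes the given marks. We have $h^i=r$ for $i\le n$ and $h^i=0$ for $i>n$, so $X=rn$. If $r=0$, then the five brick equations force $v'=0$.

Suppose that $v(p)\notin\Graver(H_N)$. Then $v(p)$ is a sum of two nonzero vectors of this kind. As $\Delta=2K+1$, one of them has $r=j\in\{1,\dots,K\}$. All $w^i$ vanish in this vector, and its marks sum to at most $T_j(p)$. If $c^i=0$, then $j\le s_1^i\le\ell_i-1$. So $c^i\ge1$ whenever $\ell_i\le j$, and the second linking row gives $T_j(p)\ge\theta_j+1$.

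Conversely, suppose that $T_j(p)\ge\theta_j+1$. We construct $v'$ with $r=j$ and $X=jn$. Give it the marks $\min\{jn,p^i_k\}$; this truncation enlarges none of the gaps $g^i_k$. Let $(h^i,\bar h^i)$ be $(j,0)$ for $i\le n$ and $(0,j)$ otherwise, and let $(w^i,\bar w^i)=(0,j)$. Since $T_j(p)\le N$, there is a set $I$ of exactly $T_j(p)$ bricks that contains all $i$ with $\ell_i\le j$. Put
\[
(c^i,s_1^i,s_2^i,s_3^i)=\begin{cases}(1,\ 0,\ \Delta-j,\ \Delta j-\Delta+j)&\text{if }i\in I,\\(0,\ j,\ 0,\ \Delta j)&\text{if }i\notin I.\end{cases}
\]
All equations hold. We also have $0\le v'\le v(p)$, because $j\le\ell_i-1$ for $i\notin I$ and $\Delta j\le\Delta K\le\Delta^2-\Delta-K$. As $0<j<\Delta$, the vector $v(p)$ is not minimal.
\eoproof

{\bf Proof of Theorem \ref{thm:linear}.}
We reduce from \textsc{Partitioned Subgraph Isomorphism}, stated as follows. We are given a graph with edges $1,\dots,q$ and, for each edge $e$, an order of its two ends and a nonempty relation $R_e\subseteq\{1,\dots,n\}^2$. A \emph{solution} selects one pair from each $R_e$ so that all edge ends at the same vertex receive the same value. The problem contains \textsc{Clique}, so it is W[1]-hard with parameter $q$. Marx \cite{Marx} proved that it has no algorithm with running time $\varphi(q)n^{o(q/\log q)}$ unless ETH fails.

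\emph{The marks.} Number the $2q$ edge ends by $q+1,\dots,K$. Let $\pi$ be a permutation of these numbers whose cycles are the sets of ends at a common vertex. An \emph{item} is an edge $e$ together with a pair $(a,a')\in R_e$. If $e$ has the ends $j$ and $j'$, the item receives the five \emph{tags}
\[
(e,1),\qquad(j,a),\qquad(\pi(j),n-a),\qquad(j',a'),\qquad(\pi(j'),n-a').
\]
The \emph{base mark} of a tag $(k,d)$ is $kn-d\in[0,Kn]$. Let $P$ be the sum of the base marks of all items, and put $N=P+5qn$. Then $N=O(q^2n^3)$. Also, $N$ is at least $n$ and at least the number of items.

Give each item its own brick. A \emph{shift} $\tau$ assigns to each item $i$ a number $\tau_i\in\{0,\dots,n\}$, with $\sum_i\tau_i=qn$. Let the marks of item $i$ be its sorted base marks, each increased by $\tau_i$, and let all marks of the remaining bricks be $0$. These marks $p(\tau)$ lie in $[0,\Delta n]$ and sum to $N$.

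Let $T_j^0$ be the value of $T_j$ at the unshifted marks. Since $0\le d,\tau_i\le n$, a tag $(k,d)$ of item $i$ contributes to $T_j(p(\tau))-T_j^0$ the amount
\begin{equation}\label{eq:contribution}
\tau_i\ \text{ if }k<j,\qquad\min\{\tau_i,d\}\ \text{ if }k=j,\qquad0\ \text{ if }k>j .
\end{equation}

\emph{The thresholds.} In any selection of one item per edge, the number of tags with first entry less than $j$ is $m_j=j-1$ for $j\le q$, and $m_j=q+2(j-q-1)$ for $j>q$. Put
\[
\theta_j=T_j^0+m_jn+\begin{cases}1&\text{if }j\le q,\\n&\text{if }j>q.\end{cases}
\]
This sequence is nondecreasing and $\theta_K=P+(5q-1)n<N$. So Lemma \ref{lem:criterion} applies to $v(\tau):=v(p(\tau))$.

Let $\tau(e)$ be the sum of $\tau_i$ over the items of edge $e$. By \eqref{eq:contribution}, for $e\le q$ the inequality $T_e\le\theta_e$ reads
\begin{equation}\label{eq:one}
\tau(1)+\dots+\tau(e-1)+|\{\text{items $i$ of edge $e$}:\tau_i>0\}|\le(e-1)n+1 .
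\end{equation}
If $\tau(1)=\dots=\tau(e-1)=n$, this allows at most one shifted item of edge $e$, and so $\tau(e)\le n$. Hence, if $v(\tau)\in\Graver(H_N)$, then $(\tau(1),\dots,\tau(q))$ is lexicographically at most $(n,\dots,n)$. In the case of equality, $\tau$ is a \emph{selection}: it shifts one item of each edge by $n$ and no other item.

Every selection satisfies \eqref{eq:one}. Let $a_j$ be the value it gives to the edge end $j$. By \eqref{eq:contribution}, for $j>q$ the inequality $T_j\le\theta_j$ reads $a_j+(n-a_{\pi^{-1}(j)})\le n$. These inequalities all hold if and only if $a_j$ is constant on each cycle of $\pi$. We have shown:
\begin{equation}\label{eq:selection}
\text{a selection $\tau$ is a solution if and only if }v(\tau)\in\Graver(H_N).
\end{equation}

\emph{Bounds and objective.} Let $b=0$ and $l=z_0=0$. Apart from $g_0$ and $g_5$ in the bricks of the items, the components of $v(\tau)$ do not depend on $\tau$. Call these components \emph{rigid}, and take their values as upper bounds. In the brick of an item, bound $g_0$ by its unshifted value plus $n$, and $g_5$ by its unshifted value.

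The integer kernel vectors in $[0,u]$ whose rigid components attain their bounds are exactly the vectors $v(\tau)$. Indeed, the first brick equation and the bounds give $0\le\tau_i\le n$, and the second linking row gives $\sum_i\tau_i=qn$. Each $v(\tau)$ has a component equal to $1$, so it is a Graver step if and only if it lies in $\Graver(H_N)$.

Let $\psi_0(z)$ be the sum of the rigid components of $z$, and for $1\le e\le q$ let $\psi_e(z)$ be the sum of $g_0$ over the items of edge $e$. Put
\[
f=-\sum_{e=0}^q(\|u\|_1+1)^{q-e}\psi_e .
\]
A greedy step maximizes $(\psi_0,\dots,\psi_q)$ lexicographically over all Graver steps, and $\psi_e(v(\tau))$ is $\tau(e)$ plus a constant. So if a solution exists, every greedy step equals $v(\tau)$ for a selection $\tau$. If none exists, then by \eqref{eq:selection} no greedy step has this form. The construction takes time $(qn)^{O(1)}$, and $\Delta=6q+1$. This proves W[1]-hardness and claim (a).

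For (b), replace each term of the equations whose coefficient has absolute value at least $2$ by a new brick variable with coefficient $\pm1$. Define this variable by repeated copying and adding, using $O(\log\Delta)$ further brick variables and equations with coefficients in $\{0,\pm1\}$. On the kernel, every new variable is a fixed positive integer multiple of an old one. Give it the same multiple of the old bounds, and cost zero. The integer kernel, the order $\sqsubseteq$, the Graver steps and their gains are all preserved. The new blocks have $n_B=d_C=2$ and $d_A,n_A\le k$ for some $k=\Theta(\log\Delta)$. An exponent $2^{o(k)}=q^{o(1)}$ would then contradict the theorem of Marx.
\eoproof

It remains to prove Theorem \ref{thm:diagram}. Besides the bound $\Gamma$, we use four known facts.
\begin{itemize}
\item Every integer vector $v\in\ker(H)$ is a sum of elements $v'\sqsubseteq v$ of $\Graver(H)$ \cite{Graver}.
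\item If $C$ and $D$ are zero, the entries of the elements of $\Graver(H_N)$ are bounded in absolute value by a number that depends only on $A$ and $B$ \cite{HS}; see \cite[Lemma 10]{HKW10}.
\item If finitely many convex sets in $\R^d$ have no integer point in common, then neither have some $2^d$ or fewer of them \cite{Doignon}.
\item Integer linear programs in fixed dimension can be solved in polynomial time \cite{Lenstra}. This covers membership in a fixed finitely generated submonoid of $\Z^p$.
\end{itemize}

A vector is in $\Graver(H_N)$ when a certain $4$-block system has no solution. We will certify this by a bounded number of sums over the bricks. Fix integer matrices $\hat A,\hat B,\hat C,\hat D$ of compatible sizes, where $\hat A\in\Z^{e\times k}$ has all unit vectors and their negatives among its columns, and $\hat B$ has $d$ columns. The \emph{fibers}
\[
F(b)=\{w\in\Z_+^k:\hat Aw=b\},\qquad b\in\Z^e,
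\]
are then nonempty. Given $b_1,\dots,b_N\in\Z^e$, call $\xi\in\Z^d$ \emph{solvable} if there exist
\begin{equation}\label{eq:system}
w_i\in F(b_i+\hat B\xi)\quad(i=1,\dots,N)\qquad\text{with}\qquad\sum_{i=1}^N\hat Dw_i=\hat C\xi .
\end{equation}

The idea that such systems behave convexly on residue classes comes from Cslovjecsek et al.\ \cite{CKLPP}. It was developed in \cite{ER,Lig}, and convexity for $4$-block systems was established in \cite{JOW,KLL}. We need in addition that a separating inequality can be computed from a sum of contributions of the individual bricks. This is Corollary \ref{cor:cut} below. The next two lemmas are variants of results in \cite{CKLPP}; the finiteness in the first goes back to \cite{HS,Maclagan}. We prove them in the form we use. Write $j*F$ for the Minkowski sum of $j$ copies of $F$, with $0*F=\{0\}$.

\begin{lemma}\label{lem:atoms}
There is a finite set $\mathcal B\subseteq\Z^e$ such that for each $b\in\Z^e$ one can compute, in time polynomial in $\|b\|_1$, a vector $\lambda(b)\in\Z_+^{\mathcal B}$ with $\|\lambda(b)\|_1\le\|b\|_1$ and $F(b)=F_{\lambda(b)}$, where
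\[
F_\lambda:=F(0)+\sum_{\beta\in\mathcal B}\lambda_\beta*F(\beta).
\]
Moreover, $\{(\lambda,w):\lambda\in\Z_+^{\mathcal B},\ w\in F_\lambda\}$ is a finitely generated monoid.
\end{lemma}

\boproof
Let $g$ bound the Graver basis entries of the two-stage matrices with blocks $-I$ and $\hat A$, and let $\mathcal B=\{\beta\in\Z^e:0<\|\beta\|_\infty\le g\}$. By Dickson's lemma, $F(b)$ has finitely many componentwise minimal elements $w_1,\dots,w_s$, and $F(b)=\{w_1,\dots,w_s\}+F(0)$.

The vector $(b,w_1,\dots,w_s)$ lies in the kernel of the two-stage matrix with $s$ bricks. Write it as a sum of Graver basis elements below it in the order $\sqsubseteq$. A summand with first part $\beta$ has all its bricks in $F(\beta)$. For $\beta\in\mathcal B$, let $\lambda_\beta$ be the number of these summands. Then $\sum_\beta\lambda_\beta\beta=b$, $\|\lambda\|_1\le\|b\|_1$, and every $w_j$ lies in $F_\lambda$. Hence $F(b)=F_\lambda$. By minimality, summands with first part $0$ contribute nothing to $w_j$, so $\|w_j\|_\infty\le g\|b\|_1$.

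The monoid is generated by the pairs $(e_\beta,w)$ with $w$ minimal in $F(\beta)$, and the pairs $(0,w)$ with $w$ in a finite generating set of $F(0)$. To compute $\lambda(b)$, try all $\lambda$ with $\|\lambda\|_1\le\|b\|_1$. Take the first for which $F_\lambda$ contains every $w\in F(b)$ with $\|w\|_\infty\le g\|b\|_1$.
\eoproof

\begin{lemma}\label{lem:monoid}
Let $S\subseteq\Z^p$ be a fixed finitely generated monoid. There are an integer $m\ge1$ and a finite set $U\subseteq\Z^p$ such that for each $\bar s\in\Z^p\setminus S$ one can compute in polynomial time a vector $\mu\in U$ with
\[
\mu\T s<\mu\T\bar s\qquad\text{for all }s\in S\text{ with }s\equiv\bar s\pmod m .
\]
\end{lemma}

\boproof
Write ${\rm cone}(S)=\{s:a\T s\ge0\text{ for all }a\in\mathcal A\}$ with a finite set $\mathcal A\subseteq\Z^p$. The monoid ${\rm cone}(S)\cap\Z^p$ is finitely generated, and each generator has a positive multiple in $S$. So there is an integer $\delta\ge1$ with ${\rm cone}(S)\cap\delta\Z^p\subseteq S$. Let $S_0$ be the finite set of combinations of the generators of $S$ with coefficients in $\{0,\dots,\delta-1\}$. Let $m$ be a positive multiple of $\delta$ with $m\ge a\T s_0$ for all $a\in\mathcal A$ and $s_0\in S_0$.

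If $a\T\bar s<0$ for some $a\in\mathcal A$, take $\mu=-a$. Otherwise let $\mathcal A_0=\{a\in\mathcal A:a\T\bar s<m\}$, and take $\mu=-\sum_{a\in\mathcal A_0}a$. Only finitely many vectors $\mu$ arise in this way.

Suppose that, in the second case, some $s\in S$ with $s\equiv\bar s$ has $\mu\T s\ge\mu\T\bar s$. For $a\in\mathcal A_0$, the number $a\T\bar s$ is the least nonnegative member of its class modulo $m$, so $a\T s\ge a\T\bar s$. Hence equality holds for all $a\in\mathcal A_0$. Write $s=s_0+\delta s_1$ with $s_0\in S_0$ and $s_1\in S$. Then $a\T(\bar s-s_0)$ equals $\delta a\T s_1\ge0$ for $a\in\mathcal A_0$, and is at least $m-a\T s_0\ge0$ for the other $a$. Thus $\bar s-s_0\in{\rm cone}(S)\cap\delta\Z^p\subseteq S$. This gives $\bar s\in S$, a contradiction.
\eoproof

The next lemma moves a solution from one fiber to another and preserves its residues. It is essential that the vector $a(\bar b)$ does not depend on these residues.

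\begin{lemma}\label{lem:transfer}
Fix $c\in\Z^k$ and an integer $m\ge1$. There are an integer $M\ge1$ and a polynomial-time computable map $a:\Z^e\to\Q^e$ with finite image such that the following holds. If $b\equiv\bar b\pmod M$ and $w\in F(b)$, then some $\bar w\in F(\bar b)$ satisfies
\[
\bar w\equiv w\pmod m\qquad\text{and}\qquad c\T w-c\T\bar w\le a(\bar b)\T(b-\bar b).
\]
\end{lemma}

\boproof
Let $\delta$ be a positive common multiple of the nonzero $e\times e$ minors of $\hat A$, and let $W=\{0,\dots,m\delta-1\}^k$. The number $M$ will be a multiple of $m\delta$. Let $\omega\in W$ be the remainder of $w$ modulo $m\delta$. Then $\omega\le w$ and $\bar b-\hat A\omega\in m\delta\Z^e$. By Cramer's rule, every vertex $w'$ of the nonempty polyhedron $\{w'\ge0:\hat Aw'=\bar b-\hat A\omega\}$ lies in $m\Z^k$. So $\bar w=\omega+w'$ belongs to $F(\bar b)$ and is congruent to $w$ modulo $m$.

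If some $w_0\in F(0)$ has $c\T w_0>0$, put $a=0$ and add a large multiple of $mw_0$ to $\bar w$. Otherwise, linear programming duality gives, for all $\beta\in\Z^e$,
\[
\nu(\beta):=\max\{c\T w':\hat Aw'=\beta,\ w'\in\R_+^k\}=\min_{p\in\Pi}p\T\beta ,
\]
where $\Pi\subseteq\delta^{-1}\Z^e$ is the vertex set of the polytope $\{p:\hat A\T p\ge c\}$. For every $\omega'\in W$, let $p_{\omega'}$ be the first element of $\Pi$, in a fixed order, that attains $\nu(\bar b-\hat A\omega')$. Define $a(\bar b)$ as the average of these $|W|$ vectors.

Choose the vertex $w'$ to be optimal for $c$. Then for every $\omega'\in W$,
\begin{align*}
c\T w-c\T\bar w&\le\nu(b-\hat A\omega)-\nu(\bar b-\hat A\omega)\\
&\le p_{\omega'}\T(b-\bar b)+(p_{\omega'}-p_\omega)\T(\bar b-\hat A\omega)\\
&\le p_{\omega'}\T(b-\bar b)+(p_{\omega'}-p_\omega)\T\hat A(\omega'-\omega).
\end{align*}
The last step uses $(p_{\omega'}-p_\omega)\T(\bar b-\hat A\omega')\le0$. The final term vanishes for $\omega'=\omega$. In general it is at most a constant $\kappa$, since $\Pi$ and $W$ are finite. Choose $M\ge\kappa\delta|W|$.

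If $p_\omega\T(b-\bar b)\le a(\bar b)\T(b-\bar b)$, take $\omega'=\omega$. Otherwise, since $a(\bar b)$ is an average, $(a(\bar b)-p_{\omega'})\T(b-\bar b)$ is positive for some $\omega'$. This number is an integer multiple of $M/(\delta|W|)$, so it is at least $\kappa$. In both cases the claim follows.
\eoproof

\begin{corollary}\label{cor:cut}
There are an integer $M\ge1$ and a map $\sigma$ from $\Z^e$ to integer vectors of a fixed length, both depending only on $\hat A,\hat B,\hat C,\hat D$, with the following properties. The vector $\sigma(b)$ has entries of absolute value $O(1+\|b\|_1)$ and is computable in time polynomial in $\|b\|_1$. Given only $\bar\xi\in\Z^d$ and
\[
\Sigma(\bar\xi):=\sum_{i=1}^N\sigma(b_i+\hat B\bar\xi),
\]
one can decide in polynomial time whether $\bar\xi$ is solvable. If it is not, one can compute from the same data, in polynomial time, a vector $h(\bar\xi)\in\Q^d$ with
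\[
h(\bar\xi)\T(\xi-\bar\xi)>0\qquad\text{for all solvable }\xi\equiv\bar\xi\pmod M .
\]
\end{corollary}

\boproof
By Lemma \ref{lem:atoms}, $S=\{(\lambda,\hat Dw):w\in F_\lambda\}$ is a finitely generated monoid. Take $m$ and $U$ from Lemma \ref{lem:monoid}. Split each $\mu\in U$ as $(\mu_1,\mu_2)$ in the same way as the elements of $S$, and let $a_\mu$ be the map of Lemma \ref{lem:transfer} for $m$ and $c=\hat D\T\mu_2$. Let $M$ be a common multiple of $m$ and of the moduli obtained from that lemma. Let $\sigma(b)$ consist of $\lambda(b)$ and of all vectors $a_\mu(b)$, the latter multiplied by a fixed common denominator.

Put $\bar b_i=b_i+\hat B\bar\xi$ and $\Lambda=\sum_i\lambda(\bar b_i)$. Then $\sum_iF(\bar b_i)=F_\Lambda$. So $\bar\xi$ is solvable if and only if $\bar s:=(\Lambda,\hat C\bar\xi)\in S$. Suppose that $\bar s\notin S$, and compute $\mu$ by Lemma \ref{lem:monoid}.

Let $\xi\equiv\bar\xi\pmod M$ be solvable, with $w_1,\dots,w_N$ as in \eqref{eq:system}. Lemma \ref{lem:transfer} turns each $w_i$ into some $\bar w_i\in F(\bar b_i)$. The point $(\Lambda,\sum_i\hat D\bar w_i)$ lies in $S$. Modulo $m$ it is congruent to $(\Lambda,\hat C\xi)$, and hence to $\bar s$. Therefore $\sum_i\mu_2\T\hat D\bar w_i<\mu_2\T\hat C\bar\xi$, and
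\[
\mu_2\T\hat C(\xi-\bar\xi)<\sum_i\mu_2\T\hat D(w_i-\bar w_i)\le\sum_ia_\mu(\bar b_i)\T\hat B(\xi-\bar\xi).
\]
So $h(\bar\xi)=\hat B\T\sum_ia_\mu(\bar b_i)-\hat C\T\mu_2$ is as required.
\eoproof

{\bf Proof of Theorem \ref{thm:diagram}.}
Let $v=(x,y_1,\dots,y_N)$ be a nonzero integer vector in $\ker(H_N)$, and write $x^\pm,y_i^\pm$ for its positive and negative parts. Put $d=2n_B+1$ and
\[
\Xi=\{\xi=(\xi^+,\xi^-,\xi^0)\in\Z^d:\ 0\le\xi^\pm\le x^\pm,\ 1\le\xi^0\le\|v\|_1-1\}.
\]
Then $v\notin\Graver(H_N)$ if and only if, for some $\xi\in\Xi$, there are nonnegative integer vectors $\eta_i^\pm,\zeta_i^\pm$ with
\begin{gather*}
A(\eta_i^+-\eta_i^-)=-B(\xi^+-\xi^-),\qquad\eta_i^\pm+\zeta_i^\pm=y_i^\pm\qquad(i=1,\dots,N),\\
\sum_iD(\eta_i^+-\eta_i^-)=-C(\xi^+-\xi^-),\qquad\sum_i{\bf1}\T(\eta_i^++\eta_i^-)=\xi^0-{\bf1}\T(\xi^++\xi^-).
\end{gather*}
Indeed, these equations describe the kernel vectors $v'\sqsubseteq v$ with first part $\xi^+-\xi^-$ and $\|v'\|_1=\xi^0$. Add to each scalar equation of the first line the difference of two new nonnegative brick variables. Add also a linking equation that sets the sum of all new variables to zero. The system now has the form \eqref{eq:system} with $b_i=(0,y_i^+,y_i^-)$, and its matrices depend only on $A,B,C,D$. Apply Corollary \ref{cor:cut} to it.

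Call $Z\subseteq\Xi$ a \emph{certificate} for $v$ if no point of $Z$ is solvable and, for every $\xi\in\Xi$, there is a point $\bar\xi\in Z$ with
\[
\bar\xi\equiv\xi\pmod M\qquad\text{and}\qquad h(\bar\xi)\T(\xi-\bar\xi)\le0 .
\]
If $v$ has a certificate, then no point of $\Xi$ is solvable, and so $v\in\Graver(H_N)$.

Conversely, let $v\in\Graver(H_N)$, and let $R$ be a residue class modulo $M$ that meets $\Xi$. The convex sets
\[
\{\xi\in{\rm conv}(\Xi):h(\bar\xi)\T(\xi-\bar\xi)>0\},\qquad\bar\xi\in\Xi\cap R,
\]
have no common point in $R$, since such a point would lie in $\Xi\cap R$ and be missing from its own set. As $R$ is an affine copy of $\Z^d$, Doignon's theorem gives at most $2^d$ of these sets with no common point in $R$. Taking the corresponding points $\bar\xi$ for all classes $R$, we obtain a certificate with $|Z|\le(2M)^d$.

We now build the diagram. Consider all $x$ with $\|x\|_1\le\Gamma$, and all $Z\subseteq\{0,\dots,\Gamma\}^d$ with $|Z|\le(2M)^d$. Let $Y_x$ be the set of $y\in\Z^{n_A}$ with $Bx+Ay=0$ and $\|y\|_1\le\Gamma$. The nodes of $V_i$ are the tuples
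\[
\Bigl(x,\ Z,\ \sum_{j\le i}Dy_j,\ \sum_{j\le i}\|y_j\|_1,\ \Bigl(\sum_{j\le i}\sigma\bigl((0,y_j^+,y_j^-)+\hat B\bar\xi\bigr)\Bigr)_{\bar\xi\in Z}\Bigr)
\]
that arise from $y_1,\dots,y_i\in Y_x$. The source is joined to each node of $V_0$ by an arc with label $x$. From each node of $V_{i-1}$ and for each $y\in Y_x$, an arc with label $y$ leads to the node with the updated sums. A node is described by a bounded number of integers, each polynomially bounded in $N$. So the layers can be generated one after another in polynomial time.

A node of $V_N$ determines, for all label sequences $v$ that lead to it, whether $v\ne0$ and whether $H_Nv=0$. It also determines $\Xi$, and $\Sigma(\bar\xi)$ for each $\bar\xi\in Z$. By Corollary \ref{cor:cut} and by running through $\Xi$, we can therefore decide from the node, in polynomial time, whether $Z$ is a certificate. Delete the nodes of $V_N$ that fail one of these three tests. The remaining diagram represents the nonzero kernel vectors with labels in the allowed range that have a certificate of the allowed form. By the preceding paragraphs this set is $\Graver(H_N)$, which proves (a).

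For (b), apply the construction in the proof of Theorem \ref{thm:linear} to the graph consisting of $q/2$ disjoint paths with two edges each, and let every $R_e$ be the equality relation on $\{1,\dots,n\}$. There are $qn$ items, so $n\le N\le20q^2n^2$. Place the items of the first edges of the paths in the first $qn/2$ bricks.

The instance has $n^{q/2}$ solutions. By \eqref{eq:selection}, each gives an element of $\Graver(H_N)$ and thus a path in the diagram. Suppose that the paths of two different solutions meet in $V_{qn/2}$. Following the first up to this node and the second afterwards gives another element of $\Graver(H_N)$. It equals $v(\tau)$ for a selection $\tau$ that takes the first edges from one solution and the second edges from the other. This selection is not a solution, which contradicts \eqref{eq:selection}. Hence
\[
|V_{qn/2}|\ge n^{q/2}\ge\bigl(N/(20q^2)\bigr)^{q/4},
\]
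and (b) follows by letting $n$ grow.
\eoproof

\end{document}
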